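# The Cost of Learning Many Identical Markov Channels: Regret of Order min{N, log t} in a Three-State Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secondary user senses one of $N$ independent, identical Markov channels per slot without knowing their transition matrix. For two-state channels on which myopic sensing is optimal, Dai, Gai and Krishnamachari obtained $O(\log t)$ regret, conjectured a matching lower bound, and asked about other restless bandits with similar structure. We determine the optimal regret for a three-state extension in which each busy slot carries one bit of unknown predictive value. We assume correlation in $(0,1/2)$, that the free state is the most likely to be followed by a free state, and no exact ties. When the optimal policy leaves busy channels, the best regret of uniformly good policies is $\Theta(\min\{N,\log t\})$ as $N,t\to\infty$. Its leading term is the value of a two-variable linear program, attained by a policy that knows the horizon. Adding identical channels therefore makes learning harder, although it adds no parameters. We also prove a two-point $\Omega(\log t)$ bound, for all policies and $t\le 2^N$, on an open set of three-state matrices.**

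***Index Terms*—Restless Multi-Armed Bandit; Regret Lower Bound; Opportunistic Spectrum Access**

## I. Introduction

In opportunistic spectrum access, a secondary user senses one channel per slot and transmits if it is free. When the channel statistics are unknown, performance is measured by *strict regret*, the reward lost to an optimal user who knows them.

If the channels are identical, every observation concerns the same few parameters, so one might expect their number $N$ to be irrelevant. However, a good policy leaves a busy channel and returns only after trying most of the others. By then the channel has almost forgotten its state. The more channels there are, the less a good policy reveals about what follows a busy slot.

**Bayesian Homogeneous case:** For known, positively correlated two-state channels, the myopic policy is optimal [2], [3]. Ouyang and Teneketzis [4] give sufficient conditions for multi-state channels. Optimality conditions that bound the correlation by $1/2$, as ours does, appear in Wang *et al.* [5].

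**Non-Bayesian Non-Homogeneous case:** Ortner *et al.* [6] achieve $\tilde O(\sqrt t)$ strict regret. Barak *et al.* [7] achieve $O(\log t)$ regret against a myopic genie. They assume that nonzero gaps between expected rewards are bounded away from zero, which fails in our model. Hira *et al.* [8] prove super-logarithmic lower bounds for rarely switching policies when states are unobservable.

**Non-Bayesian Homogeneous case:** Identical two-state channels were studied in [9] and [10]. Dai, Gai and Krishnamachari [1] obtained $O(\log t)$ regret, wherever myopic sensing is optimal, by estimating transition probabilities directly. They conjectured an $\Omega(\log t)$ lower bound. They also proposed studying other problems whose optimal policy is determined by inequalities between transition probabilities. We know of no earlier result that determines the instance-dependent regret for identical channels jointly in $N$ and $t$.

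**Independent rewards:** Characterizing regret by an information constraint goes back to Lai and Robbins [11] and Graves and Lai [12]. The closest phenomenon to ours is due to Degenne, Garcelon and Perchet [13]: free observations supplied at rate $\epsilon$ make regret saturate at order $\log(1/\epsilon)$. We borrow their idea of applying the lower bound before saturation and then using monotonicity. Here the free information comes from the channel dynamics, and its rate has to be determined.

**Contribution:** We keep the free/busy process of [1] and attach a bit to each busy slot. One may think of a packet header flag that might announce the end of a transmission. Under the assumptions of Section II, the results are as follows.

- On instances where busy channels should be left, every uniformly good policy has regret $\Omega(\min\{N,\log t\})$. This includes the case where the bit is an independent coin toss.
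- A policy that knows the horizon matches the lower bound, including its constant, as $N,t\to\infty$ at any relative speed.
- The optimal regret can have three regimes: logarithmic growth, steeper logarithmic growth, and a plateau of height $\Theta(N)$.
- A two-point logarithmic lower bound holds for all policies on an open set of three-state matrices, for $t\le2^N$.

Thus, with three states, the logarithmic order of [1] cannot be improved uniformly in $N$. We do not decide the conjecture of [1] for the original two-state observation model.

## II. System Model

This section defines the problem and solves it for known parameters.

### A. Three-State RMAB Problem

There are $N\ge2$ independent arms, each a stationary Markov chain on $\{1,+,-\}$. State $1$ is free and pays $1$. The states $b\in\{+,-\}$ are busy and pay $0$. The user observes only the selected arm. For $\theta=(p_{11},p_{01},d)$, put
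$$q_1=p_{11},\qquad q_b=p_{01}+bd .$$
From state $x$, the next state is $1$ with probability $q_x$, and each busy state with probability $(1-q_x)/2$. For every $d$, the free/busy process is the two-state chain of [1]. Define
$$\lambda=p_{11}-p_{01},\qquad \omega=\frac{p_{01}}{1-\lambda},\qquad d_m=\lambda\omega\,\frac{1-\lambda^m}{1+\lambda^m},\qquad d_\infty=\lambda\omega .$$
The parameter set is the open set
$$\Theta=\{\theta:\ 0<p_{01}<p_{11}<1,\ \lambda<\tfrac12,\ |d|<\min(p_{01},\lambda),\ |d|\notin\{d_1,d_2,\dots,d_\infty\}\}.$$

The regret $r_\theta(N,t)$ is the largest expected reward attainable in $t$ slots with $\theta$ known, minus that of the policy. Policies may be randomized and may depend on $N$ and $t$. Let
$$\kappa=\min\{N,\lceil\ln t\rceil\}.$$
A policy is *uniformly good* if $r_\theta(N,t)\le e^{o(\kappa)}$ as $\kappa\to\infty$, for every $\theta\in\Theta$.

All limits are taken as $\kappa\to\infty$. Constants $c,C>0$ may change from line to line. They may depend on $\theta$ and on fixed auxiliary choices, but not on $N$ or $t$. We write $y^\pm=\max(\pm y,0)$, and $\mathrm{kl}$ denotes Bernoulli relative entropy.

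The *age* of an arm is the number of slots since it was last sensed, or $\infty$ if it has never been sensed. Finite ages are distinct, so the largest age $W_s$ in slot $s$ is at least $N$. A slot belongs to *group* $(x,j)$ if the sensed arm has age $j$ and was last seen in state $x$. Such an arm is free with conditional probability $\omega+z$, where
$$z=\lambda^{j-1}\phi_x,\qquad \phi_1=\lambda(1-\omega),\qquad \phi_b=-\lambda\omega+bd .$$
An arm never sensed has $z=0$. In every slot, each of the three observations has conditional probability at least some $\alpha=\alpha(\theta)>0$.

### B. Myopic Policy

For a symmetric function $h$ on $[-\omega,1-\omega]^N$, define
$$Q(z,a)=(\omega+z_a)\big[1+h(\phi_1,\lambda z_{-a})\big]+\frac{1-\omega-z_a}{2}\sum_b h(\phi_b,\lambda z_{-a}).$$
Let $L=1/(1-\lambda)<2$ and $c_0=1-\lambda L>0$. Let $\psi(z)=\sum_i\lambda^{i-1}z_{(i)}$, where $z_{(1)}\ge\dots\ge z_{(N)}$ are the sorted coordinates.

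**Proposition 1:** For $\theta\in\Theta$, there are a number $g$ and a symmetric $h$ with $h(0)=0$ such that $g+h(z)=\max_aQ(z,a)$ and
$$0\le h(z)-h(z')\le L\big(\psi(z)-\psi(z')\big)\quad\text{whenever } z\ge z'. \tag{1}$$
The gap $\Gamma(z,a)=g+h(z)-Q(z,a)$ satisfies
$$c_0(z_{(1)}-z_a)\le\Gamma(z,a)\le L(z_{(1)}-z_a). \tag{2}$$
If $G_\theta(T)$ is the expected sum of a policy's gaps over its first $T$ slots, then $|r_\theta(N,t)-G_\theta(t)|\le4$.

*Proof:* By rearrangement, $\psi$ is the maximum of $\sum_i\lambda^{i-1}z_{\tau(i)}$ over permutations $\tau$. It is therefore nondecreasing and 1-Lipschitz in each coordinate.

Suppose that $h$ is symmetric and satisfies (1). We have $\phi_b<\phi_1$ and $\frac12\sum_b(\phi_1-\phi_b)=\lambda$. Hence $Q(z,a)$ is affine in $z_a$ with slope in $[1,1+\lambda L]=[1,L]$. In each other coordinate it is nondecreasing and $\lambda L$-Lipschitz. Exchanging coordinates $i$ and $a$ gives, for $z_i\ge z_a$,
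$$c_0(z_i-z_a)\le Q(z,i)-Q(z,a)\le L(z_i-z_a).$$
So $\mathcal Th(z):=\max_aQ(z,a)$ is attained at a largest coordinate.

Now let $z\ge z'$, both sorted decreasingly. When $(\phi_x,\lambda z_2,\dots,\lambda z_N)$ is sorted, $\lambda z_i$ has rank at least $i-1$. Using this same permutation for $z'$ gives
$$0\le\mathcal Th(z)-\mathcal Th(z')\le L(z_1-z_1')+L\sum_{i\ge2}\lambda^{i-2}\lambda(z_i-z_i').$$
Thus $\mathcal Th$ satisfies (1). The symmetric functions satisfying (1) and vanishing at $0$ form a compact convex set in the supremum norm. Schauder's theorem gives a fixed point of $h\mapsto\mathcal Th-\mathcal Th(0)$, and (2) follows.

By telescoping, any policy earns $tg-\mathbb Eh(z(t+1))-G_\theta(t)$ in expectation. The myopic policy has zero gaps, and $h$ oscillates by at most $L^2<4$. □

The *type* of $\theta$ is
$$\begin{cases}0,&|d|<d_1,\\ \pm m,&d_m<\pm d<d_{m+1},\\ \pm\infty,&\pm d>d_\infty.\end{cases}$$
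It is locally constant on $\Theta$. The points $d=\pm d_m$ are where $\phi_\pm=\lambda^m\phi_\mp$, and the points $d=\pm d_\infty$ are where $\phi_\pm=0$.

Consider histories in which the user has never left an arm just seen free. On these, the myopic policy depends on $\theta$ only through its type $m$. Call it $\sigma_m$, with ties broken by arm index. It always stays after a free observation.

- **Finite type.** Both $\phi_b$ are negative. After a busy observation, $\sigma_m$ senses an arm of age at least $W_s-|m|$, because $\min_b|\phi_b|/\max_b|\phi_b|>\lambda^{|m|+1}$.
- **Type $b\infty$.** The policy also stays after observing $b$. After observing $-b$, it senses the youngest arm last seen in state $b$ if there is one, and an oldest arm otherwise.

*Remark 1:* A learner can be wrong about whether to leave a busy arm, which costs a constant per slot. It can also be wrong about the order in which to revisit arms, which costs exponentially little per slot. Both errors affect the optimal regret.

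## III. Sensing Policy for Three-State RMAB

This section specifies how much to explore and then gives the policy.

Suppose the user moves to a stationary arm and stays until it is seen busy. The number $R$ of slots this takes has generating function
$$\gamma(u)=\mathbb Eu^R=(1-\omega)u+\frac{\omega(1-p_{11})u^2}{1-p_{11}u}.$$
Define
$$A=-\ln\gamma(\lambda),\qquad B=-\ln\gamma(\lambda^2),\qquad M=\frac1{1-p_{11}+\omega},$$
$$\ell=\min\{\ln t,BN\},\qquad \ell_0=(\ell-AN)^+ .$$
Note that $0<A<B$ and $\ell=\Theta(\kappa)$.

For $\theta$ of finite type, let $\xi_1<d<\xi_2$ be the endpoints of the interval of values of $d$ having that type. For $\eta=(\eta_+,\eta_-)$, put $I(\eta,\xi)=\sum_b\eta_b\,\mathrm{kl}(q_b,p_{01}+b\xi)$ and
$$F_\theta(N,t)=\min\Big\{M\sum_b\eta_b|\phi_b|:\ \eta\ge0,\ \ I(\eta,\pm d_\infty)\ge\ell,\ \ I(\eta,\xi_i)\ge\ell_0\ (i=1,2)\Big\}. \tag{3}$$
All coefficients are positive, so $F_\theta=\Theta(\kappa)$. For infinite type, put $F_\theta=0$.

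*Remark 2:* The analysis gives these quantities the following meaning. Staying once after state $b$ costs about $M|\phi_b|$. A wrong revisiting order costs about $e^{-AN}$ per slot. Optimal play supplies information about $d$ at a rate of about $e^{-BN}$.

The policy uses two tools.

*Direct samples.* As in [1], an *effective sample* of $q_x$ is the reward in a slot of group $(x,1)$. Let $\hat q_x(k)$ be the mean of the first $k$ such samples. We may generate these samples from three independent i.i.d. Bernoulli sequences drawn in advance.

The routine Collect$(k_1,k_+,k_-)$ runs until at least $k_x$ effective samples of each $q_x$ exist. It stays after state $1$, and after state $b$ if more samples of $q_b$ are needed. Otherwise it moves to an oldest arm. With $k=\max_xk_x$, its duration is dominated by a sum of $O(k)$ geometric variables. It therefore has conditional mean $O(k)$ and second moment $O(k^2)$.

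The routine Estimate$(k)$ calls Collect$(k,k,k)$ and returns
$$\Big(\hat q_1(k),\ \tfrac12(\hat q_+(k)+\hat q_-(k)),\ \tfrac12(\hat q_+(k)-\hat q_-(k))\Big).$$
If this point is outside $\Theta$, it returns a fixed point of $\Theta$ instead.

*Confidence sets.* Given a run of consecutive slots and an integer $n$, let $\mathcal C(n)$ consist of the $\theta'\in\Theta$ that pass the following checks. Primes denote quantities computed from $\theta'$.

- If group $(x,j)$ with $j\le n^2$ has $k>0$ slots in the run, their mean reward is within $n/\sqrt k$ of $\omega'+\lambda'^{\,j-1}\phi'_x$.
- Call a slot *remote* if the sensed arm has age greater than $\sqrt\kappa$. If the run has $k>0$ remote slots, their mean reward is within $n/\sqrt k+2^{1-\sqrt\kappa}$ of $\omega'$.

Finally, set
$$\beta_n(\theta')=\kappa^{0.9}+\begin{cases}n,&\theta'\text{ of infinite type},\\(n-A'N)^+,&\theta'\text{ of finite type}.\end{cases}$$

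**Algorithm 1** Probe, Verify and Monitor (PVM), stopped after slot $t$

1. Set $\tilde\theta\leftarrow$ Estimate$(\lceil\sqrt\kappa\rceil)$, $m\leftarrow$ type of $\tilde\theta$, and $n\leftarrow n_0:=\min\{\kappa^2,\lceil\ell(\tilde\theta)+\kappa^{0.9}\rceil\}$.
2. Play $\sigma_m$ for $n^3$ slots, and form $\mathcal C(n)$ from this run.
3. If $|m|>\sqrt\kappa$, set $Z\equiv0$. Otherwise let $\tilde\eta$ solve (3) for $\tilde\theta$, put $k_b=\min\{\kappa^2,\lceil\tilde\eta_b+\kappa^{0.95}\rceil\}$, call Collect$(0,k_+,k_-)$, and set $Z(\theta')=\sum_bk_b\,\mathrm{kl}(\hat q_b(k_b),q'_b)$.
4. If some $\theta'\in\mathcal C(n)$ of type other than $m$ has $Z(\theta')<\beta_n(\theta')$, set $m\leftarrow$ type of Estimate$(n^2)$.
5. Play $\sigma_m$ for $\lceil e^n\rceil$ slots. Call this *epoch $n$*.
6. Set $n\leftarrow n+1$, and form $\mathcal C(n)$ from the epoch just played. If it contains a point of type other than $m$, set $m\leftarrow$ type of Estimate$(n^2)$. Return to line 5.

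*Remark 3:* PVM never leaves an arm just seen free. Its pattern of a pilot estimate, a planned allocation and a recovery step is familiar from asymptotically optimal bandit policies, such as [14].

## IV. Regret Analysis

The first two theorems identify the optimal regret. The third shows that the logarithmic cost persists outside the parametric family.

**Theorem 1:** For every uniformly good policy and every $\theta\in\Theta$ of finite type,
$$r_\theta(N,t)\ge(1-o(1))\,F_\theta(N,t).$$

**Theorem 2:** For every $\theta\in\Theta$, PVM satisfies
$$r_\theta(N,t)\le F_\theta(N,t)+O(\kappa^{0.95}).$$
In particular, PVM is uniformly good.

**Theorem 3:** Let $\theta\in\Theta$ have finite type. Its transition matrix has a neighborhood $U$ among all $3\times3$ stochastic matrices with the following property. For each $P\in U$, there are a matrix $P'$ and constants $c,C>0$ such that every policy satisfies
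$$\max\{r_P(N,t),r_{P'}(N,t)\}\ge c\ln t-C\qquad\text{for all }N\ge2,\ t\le2^N.$$
Here the arms are again stationary, and only state $1$ pays a reward.

The proofs use two standard facts and four lemmas.

**Fact 1** (Azuma–Hoeffding and Chernoff bounds; see [15]):

(a) Suppose adapted $\{0,1\}$ variables are selected by a rule depending only on the past. The probability that $k$ are selected and the sum of the first $k$ differs from the sum of their conditional means by more than $a$ is at most $2e^{-2a^2/k}$.

(b) If $k$ successive events each have conditional probability at least $p$, then at least $kp/2$ occur, except with probability $e^{-kp/8}$.

(c) The mean of $k$ independent Bernoulli$(q)$ variables equals $a$ with probability at most $e^{-k\,\mathrm{kl}(a,q)}$.

**Fact 2** (data processing; see [15]): For any event $E$,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2.$$

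### A. Preliminary Lemmas

The first lemma gives the price of sensing an arm last seen busy.

**Lemma 1:** Let $\theta$ have finite type, and let $z$ arise after some history. If $z_a<0$, then $\Gamma(z,a)\ge M|z_a|-O(N\lambda^N)$. If also $z\le0$, then $\Gamma(z,a)=M|z_a|+O(N\lambda^N)$.

*Proof:* Put $\delta=N\lambda^N$ and $p=p_{11}$. At least $i$ arms have age at least $N-i+1$, so $z_{(i)}\ge-\lambda^{N-i}$. By (1),
$$0\le h(z^+)-h(z)\le LN\lambda^{N-1}. \tag{4}$$
Let $h_1=h(\phi_1,0,\dots,0)$. The optimality equations at $0$ and $(\phi_1,0,\dots,0)$ become
$$g=\omega(1+h_1)+O(\delta),\qquad g+h_1=p(1+h_1)+O(\delta).$$
Thus $1+h_1=M+O(\delta)$ and $g=\omega M+O(\delta)$. If $z\le0$, then (4) gives $h(z)=O(\delta)$ and $Q(z,a)=(\omega+z_a)M+O(\delta)$. This proves the second claim.

For the first claim, let $D$ be the maximum of $h(\phi_1,y)-h(0,y)$ over $y\in[0,\phi_1]^{N-1}$. The optimality equation and monotonicity give
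$$g+h(\phi_1,y)\le p+pD+h(0,\lambda y)\le p+pD+h(0,y).$$
Hence $1+D\le(1-g)/(1-p)=M+O(\delta)$. Therefore
$$Q(z,a)\le(\omega+z_a)(1+D)+h(0,\lambda z_{-a}^+)\le(\omega+z_a)M+h(z^+)+O(\delta),$$
and (4) completes the proof. □

Fix an integer $1\le J<N$. A slot is *ordinary* if the user stays after a free observation, or senses an arm of age greater than $J$ after a busy observation. Slot 1 is also ordinary. Choose an integer constant $C_0$ such that $H=C_0N$ satisfies $u^H\le\gamma(u)^N/2$ for both $u=\lambda$ and $u=\lambda^2$.

**Lemma 2:** For $u\in\{\lambda,\lambda^2\}$ and any policy, the following hold.

(a) Conditionally on the history before slot $s-H$,
$$\mathbb E\big[u^{W_s}\,\mathbb I\{\text{all slots in }[s-H,s-1]\text{ are ordinary}\}\big]\le CN\gamma(u)^Ne^{CN\lambda^J}.$$

(b) There is an integer $w=w(\theta,N,u)\le H$ with the following property. Fix a word $v$ of states that ends in a busy state. Call a block of $|v|+w$ consecutive slots *full* if its observations begin with $v$ and include at least $N$ further busy states. Given the past, a block is full or contains a non-ordinary slot with probability at least
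$$cN^{-1}u^{-w}\gamma(u)^Ne^{-CN\lambda^J}.$$

*Proof:* In an ordinary slot following a busy observation, the probability of each outcome is within a factor $e^{C\lambda^J}$ of its stationary value. In an ordinary slot following a free observation, the probability of state $1$ is $p_{11}$.

(a) Suppose $W_s=k\le H$. All arms were sensed in the last $k$ slots. If these slots are ordinary, they contain at least $N-1$ busy observations. Let $\tau_1<\tau_2<\cdots$ be the busy slots from $s-k$ onward. Then $u^k\le u^{\tau_{N-1}-\tau_1}$. Given the history through $\tau_i$,
$$\mathbb E\big[u^{\tau_{i+1}-\tau_i}\,\mathbb I\{\text{slots }\tau_i+1,\dots,\tau_{i+1}\text{ are ordinary}\}\big]\le e^{C\lambda^J}\gamma(u).$$
Multiply $N-2$ such bounds and sum over $k\le H$. The event $W_s>H$ contributes at most $u^H$.

(b) Let $S$ be a sum of $N$ independent copies of $R$. Since $\mathbb Eu^S=\gamma(u)^N$, some $w\le H$ has $u^w\mathbb P(S=w)\ge\gamma(u)^N/(2H)$.

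Modify the policy so that, from its first non-ordinary choice in the block onward, it makes ordinary choices instead. This is possible because $W_s>J$. If the modified block is full, the original block is full or contains a non-ordinary slot. The modified block is full with probability at least $\alpha^{|v|}e^{-CN\lambda^J}\mathbb P(S=w)$. □

For finite type, fix $m_0\ge1$ with $\lambda^{m_0}\max_b|\phi_b|\le\frac12\min_b|\phi_b|$. To *pad* a word means to append $m_0$ copies of $+$.

**Lemma 3:** Let $\theta$ have finite type, and let $v$ be a padded word. Consider a full block of ordinary slots in which arm $i$ is seen busy before the padding. Either $i$ is sensed again in the block, or some slot of the block has gap at least $c\lambda^w$.

*Proof:* After the end of $v$, the user changes arms at least $N$ times within the block. If $i$ is not sensed again, two of these moves go to the same arm $a$. At the second move, $a$ was last seen busy, more than $m_0$ slots after $i$ was. Thus $|z_i|\le|z_a|/2$. By (2), the gap is at least $c_0|z_a|/2\ge c\lambda^w$. □

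The last lemma describes what is learned without exploration. Call $n$ *late* if $\ln t\ge BN$ and $n\ge BN+\kappa^{0.9}/2$.

**Lemma 4:** Let $\kappa$ be large and $n\ge\kappa^{0.9}$. Suppose PVM forms $\mathcal C(n)$ from a run of $\sigma_m$ of length $T\in[n^3,e^n]$. Given the history before the run, each of the following fails with probability at most $Ce^{-cn^2}$.

(a) $\theta\in\mathcal C(n)$.

(b) If $m$ is the true type, every $\theta'\in\mathcal C(n)$ satisfies
$$|p'_{11}-p_{11}|+|p'_{01}-p_{01}|\le C\rho,\qquad \rho=n/\sqrt T+2^{-\sqrt\kappa}.$$
If that type is infinite, every $\theta'\in\mathcal C(n)$ has type $m$.

(c) If $m$ is the true type, $n$ is late and $T=\lceil e^{n-1}\rceil$, then every $\theta'\in\mathcal C(n)$ has type $m$.

*Proof:* (a) A remote slot has $|z_a|\le2^{1-\sqrt\kappa}$. Fact 1(a) and a union bound give failure probability at most $2(3n^2+1)e^ne^{-2n^2}$. Assume below that (a) holds.

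(b) By Fact 1(b), we may assume that each state is observed at least $\alpha T/2$ times. Group $(1,1)$ then has at least $cT$ slots.

For finite type, each slot following a busy observation is remote. For type $b\infty$, no arm is left in state $b$ during the run. Hence, after its first $\lceil\sqrt\kappa\rceil$ slots, each slot following $-b$ is remote. In both cases there are at least $cT$ remote slots.

It follows that $p'_{11}-p_{11}$ and $\omega'-\omega$ are $O(\rho)$. The identities $\lambda=(p_{11}-\omega)/(1-\omega)$ and $p_{01}=p_{11}-\lambda$ give the stated bound. For type $b\infty$, group $(b,1)$ also has at least $cT$ slots. Then $d'-d=O(\rho)=o(1)$, and the types agree.

(c) Only finite type remains. With $J=\lfloor N/2\rfloor$, every slot of the run is ordinary and has zero gap. Fix $b$, let $v$ be the padded one-letter word $b$, and apply Lemma 2(b) with $u=\lambda^2$.

Lateness implies $N\le C\kappa$, $N\le Cn$ and $n-BN\ge cn^{0.9}$. By Fact 1(b), except with probability $e^{-n^2}$, the run contains at least
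$$cN^{-2}e^{n-BN}\lambda^{-2w}\ge e^{cn^{0.9}}\lambda^{-2w}$$
disjoint full blocks. By Lemma 3, each contains a slot of some group $(b,j)$ with $j\le|v|+w$. Thus some group $(b,j_b)$, with $j_b\le CN\le n^2$, has at least $n^4\lambda^{-2j_b}$ slots.

For $\theta'\in\mathcal C(n)$, this gives
$$\big|\omega'-\omega+\lambda'^{\,j_b-1}\phi'_b-\lambda^{j_b-1}\phi_b\big|\le2\lambda^{j_b}/n .$$
Here $\rho=o(1/N)$, so (b) implies $(\lambda'/\lambda)^{j_b-1}=1+o(1)$. Consequently,
$$\omega'-\omega+b\,\lambda^{j_b-1}(d'-d)=o(\lambda^{j_b}),\qquad b\in\{+,-\}.$$
Subtracting the two relations eliminates $\omega'-\omega$ and yields $d'-d=o(1)$, uniformly over $\mathcal C(n)$. The types therefore agree. □

### B. Proof of Theorem 1

Since $F_\theta=O(\ell)$, we may assume $G_\theta(t)\le C\ell$. Fix $\varepsilon\in(0,1/4)$ and put
$$T=\lfloor e^{(1-\varepsilon)\ell}\rfloor\le t,\qquad J=\lceil\sqrt\ell\rceil .$$
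All counts below concern the first $T$ slots.

*Step 1: Cost.* Let $n_{b,j}$ be the number of slots in group $(b,j)$, and set
$$\eta_b=\sum_{j\le J}\lambda^{j-1}\mathbb E_\theta n_{b,j}.$$
Since $J=O(\sqrt N)$, we have $N\lambda^N=o(\lambda^J)$. Lemma 1 gives
$$G_\theta(t)\ge G_\theta(T)\ge(1-o(1))\,M\sum_b\eta_b|\phi_b|. \tag{5}$$

Each non-ordinary slot is of one of three kinds.

- It leaves an arm just seen free. Its gap is at least $c_0(1-\lambda)\phi_1$.
- It belongs to a group $(b,j)$ with $j\le J$. Its gap is at least $c\lambda^J$.
- It returns to an arm that was left free. It can be charged to a distinct slot of the first kind.

Hence
$$\mathbb E_\theta[\text{number of non-ordinary slots}]\le C\lambda^{-J}\ell=e^{O(\sqrt\ell)}. \tag{6}$$

*Step 2: Information.* Fix $\theta'=(p_{11},p_{01},d')\in\Theta$. Let $\mathrm{KL}$ be the divergence of the law of the first $T$ slots under $\theta$ from that under $\theta'$. By the chain rule, it is the expected sum of $\mathrm{kl}(\omega+z_a,\omega+z'_a)$. Only the groups $(b,j)$ contribute.

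For $j\le J$, joint convexity of $\mathrm{kl}$ bounds each term by $\lambda^{j-1}\mathrm{kl}(q_b,q'_b)$. These terms total at most $I(\eta,d')$.

For $j>J$, each term is at most $Cz_a^2$. Note that $z_{(1)}\ge-\lambda^{W_s-1}$. If $|z_a|\ge2\lambda^{W_s-1}$, then (2) gives $\Gamma\ge c_0|z_a|/2$, so $z_a^2\le C\lambda^J\Gamma$. Otherwise $z_a^2\le C\lambda^{2W_s}$. By Lemma 2(a), (6) and $W_s\ge N$,
$$\sum_{s\le T}\mathbb E_\theta\lambda^{2W_s}\le Te^{-BN+o(N)}+H\lambda^{2N}e^{O(\sqrt\ell)}=o(1).$$
Therefore
$$\mathrm{KL}\le I(\eta,d')+o(\ell). \tag{7}$$

*Step 3: Testing.* Let $X$ and $X'$ be the sums of the gaps computed under $\theta$ and $\theta'$ along the same history. Suppose a number $Y\in[e^{\varepsilon\ell/2},CT]$ satisfies
$$\mathbb P_\theta(X+X'\ge Y)\to1. \tag{8}$$
Since $\mathbb E_\theta X=O(\ell)$, we get $\mathbb P_\theta(X'\ge Y/2)\to1$. Uniform goodness gives
$$\mathbb P_{\theta'}(X'\ge Y/2)\le2G_{\theta'}(T)/Y\le e^{o(\ell)}/Y.$$
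Fact 2 and (7) then imply
$$I(\eta,d')\ge\ln Y-o(\ell). \tag{9}$$

*Step 4: Alternatives under which the user should stay.* Take $d'$ just beyond $b\,d_\infty$, so that $\phi'_b>0$. This is possible because $d_\infty<\min(p_{01},\lambda)$.

An ordinary slot following state $b$ has gap at least $c_0(\phi'_b-\lambda^J)\ge c$ under $\theta'$. By Fact 1(b) and (6), there are at least $cT$ such slots with $\mathbb P_\theta$-probability tending to one. Thus (8) holds with $Y=cT$, and
$$I(\eta,d')\ge\ell-\varepsilon\ell-o(\ell). \tag{10}$$

*Step 5: Alternatives with a different revisiting order.* Take $d'$ just beyond $\xi_1$ or $\xi_2$. We show that
$$I(\eta,d')\ge\ell_0-2\varepsilon\ell-o(\ell). \tag{11}$$
We may assume $\ell_0\ge2\varepsilon\ell$, which implies $N\le\ell/A$.

There are $b$ and $k\ge1$ such that $\lambda^k\phi_b-\phi_{-b}$ has opposite signs under $\theta$ and $\theta'$. Let $v$ consist of $b$, then $k-1$ free states, then $-b$, followed by the padding. Take $w$ from Lemma 2(b) with $u=\lambda$.

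In a full block of ordinary slots, the observations $b$ and $-b$ come from two different arms. Until one of them is sensed again, $\theta$ and $\theta'$ rank these arms oppositely, each with margin at least $c\lambda^w$. If one is sensed again in the block, (2) shows that $X+X'$ increases by at least $c\lambda^w$. If neither is, Lemma 3 gives the same conclusion.

Partition the $T$ slots into blocks. By Lemma 2(b) and Fact 1(b), with probability tending to one, at least
$$\lambda^{-w}Te^{-AN-o(N)}=\lambda^{-w}e^{\ell_0-\varepsilon\ell-o(\ell)}$$
blocks are full or contain a non-ordinary slot. This number is at least $e^{\varepsilon\ell-o(\ell)}$. By (6) and Markov's inequality, with probability tending to one, at most half that many blocks contain a non-ordinary slot. Thus (8) holds with $Y=e^{\ell_0-\varepsilon\ell-o(\ell)}$, and (9) proves (11).

*Step 6: Conclusion.* For each of the four boundary points $\xi$ in (3), choose $d'$ so close to $\xi$ that $\mathrm{kl}(q_b,q'_b)\le(1+\varepsilon)\mathrm{kl}(q_b,p_{01}+b\xi)$ for both $b$. By (10) and (11), $\eta$ violates each constraint of (3) by at most $3\varepsilon\ell+o(\ell)$.

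Adding $C\varepsilon\ell$ to both coordinates therefore makes $\eta$ feasible for large $\kappa$, with $C$ independent of $\varepsilon$. By (5), $G_\theta(t)\ge F_\theta-C\varepsilon\ell-o(\ell)$. Let $\varepsilon\downarrow0$ and apply Proposition 1. □

*Remark 4:* Uniform goodness was used only to bound $G_{\theta'}(T)$. Theorem 1 therefore also covers policies that ignore the horizon and have regret $t^{o(1)}$, uniformly in $N$, at every parameter.

### C. Proof of Theorem 2

By Proposition 1, it suffices to bound the expected sum of gaps. Each gap is at most $2$. Call an event *negligible* if its probability decays faster than every power of $\kappa$. By Cauchy–Schwarz, a negligible event contributes $o(1)$ to the cost of any phase whose duration has second moment polynomial in $\kappa$.

Let $\mathcal E$ be the event that $|\hat q_x(k)-q_x|\le\kappa^{-1/5}$ for all $x$ and all $k\ge\sqrt\kappa$. Its complement is negligible by Fact 1(a).

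*Step 1: Lines 1–4.* Line 1 costs $O(\sqrt\kappa)$. For lines 2–4, we may assume $\mathcal E$ and the conclusions of Lemma 4(a) and (b).

Then $\tilde\theta=\theta+O(\kappa^{-1/5})$ has the true type, so line 2 costs nothing. Near $\theta$, both $\ell$ and $\ell_0=\ell-\min\{\ln t,AN\}$ are $C\kappa$-Lipschitz functions of the parameter. Hence, on $\mathcal E$,
$$n_0=\ell+\kappa^{0.9}+O(\kappa^{0.8}). \tag{12}$$
If the type is infinite, line 3 takes no samples. By Lemma 4(b), neither does line 4.

Suppose the type is finite. The coefficients in (3) are positive and smooth near $\theta$. An optimal solution for either of $\theta,\tilde\theta$ therefore has size $O(\kappa)$, and it becomes feasible for the other after adding $C\kappa^{0.8}$ to each coordinate. Thus, evaluated at $\theta$, the vector $\tilde\eta$ has cost at most $F_\theta+O(\kappa^{0.8})$ and violates the constraints by $O(\kappa^{0.8})$.

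Line 3 stays after state $b$ at most $k_b$ times. By Lemma 1, each such stay costs $M|\phi_b|+O(N\lambda^N)$. Stays after state $1$ cost nothing, and each move costs $O(\lambda^N)$. The expected cost of line 3 is therefore at most $F_\theta+O(\kappa^{0.95})$.

We next check that line 4 takes no samples. Let $\theta'\in\mathcal C(n_0)$ have a different type. By Lemma 4(b), $d'$ lies beyond a boundary point $\xi$ of (3), as seen from $d$, up to an error $O(\kappa^{-1/5})$. We can take $\xi=\pm d_\infty$ if $\theta'$ has infinite type, and $\xi\in\{\xi_1,\xi_2\}$ otherwise. Let $\ell_\xi\in\{\ell,\ell_0\}$ be the right-hand side of the corresponding constraint.

The function $\mathrm{kl}(q,\cdot)$ increases away from $q$, and $\mathrm{kl}$ is locally Lipschitz. Hence
$$\mathrm{kl}(\hat q_b(k_b),q'_b)\ge\mathrm{kl}(q_b,p_{01}+b\xi)-O(\kappa^{-1/5}).$$
It follows that $Z(\theta')\ge\ell_\xi+c\kappa^{0.95}-O(\kappa^{0.8})$. On the other hand, $(n_0-A'N)^+$ is $C\kappa$-Lipschitz in $A'$ near $A$, so (12) gives $\beta_{n_0}(\theta')\le\ell_\xi+O(\kappa^{0.9})$. For large $\kappa$, line 4 does not call Estimate.

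*Step 2: Epochs played with a wrong type.* Epochs with the true type cost nothing. Epoch $n$ can have a wrong type in only three ways.

1. The true parameter is not in $\mathcal C(n)$.
2. Estimate$(n^2)$ returns a wrong type.
3. We have $n=n_0$, the pilot type $m$ is wrong, $|m|\le\sqrt\kappa$, and $Z(\theta)\ge\beta_n(\theta)$.

The first two have probability at most $Ce^{-cn^2}$, by Lemma 4(a) and Fact 1(a). Their total cost is at most $\sum_{n\ge\kappa^{0.9}}Ce^{n-cn^2}=o(1)$.

For the third, apply Fact 1(c) with a union bound over both sample sizes and both empirical means. For each $n\le\kappa^2$, its probability is at most
$$(\kappa^2+1)^4e^{-\beta_n(\theta)}. \tag{13}$$
If $\theta$ has infinite type, multiplying by $2\lceil e^n\rceil$ and summing over $n$ gives $o(1)$.

If $\theta$ has finite type, every slot of the epoch is ordinary for $J=\lfloor N/2\rfloor$. Stays have zero gap, and moves have gap at most $2\lambda^{W_s-\sqrt\kappa-1}$. The first $H$ slots cost $o(1)$, since $W_s\ge N$. By Lemma 2(a), the conditional expected cost of the epoch is therefore at most
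$$1+CNe^{n-AN+C\sqrt\kappa}.$$
Multiply this by (13) and use $Ne^{-(AN-n)^+}\le C(n+1)$. The sum over $n\le\kappa^2$ is at most $\kappa^Ce^{C\sqrt\kappa-\kappa^{0.9}}=o(1)$.

*Step 3: Calls to Estimate in line 6.* A call with index $n$ has conditional expected cost $O(n^2)$. It occurs within the horizon only if $n>n_0$ and $\ln t>n-1$.

On $\mathcal E$, these inequalities and (12) force $\ell=BN$, and so $n$ is late. If $n>\kappa^2+1$, they force $\kappa=N$ and $\ln t>N^2$, so again $n$ is late. Calls with non-late indices thus have $n\le\kappa^2+1$ and occur only on a negligible event. They cost $o(1)$.

For late $n$, a call requires either a wrong type in epoch $n-1$ or the failure of Lemma 4(c). By Step 2, this has probability at most $Ce^{-cn^2}$, plus a negligible term when $n\le\kappa^2+1$. Multiplying by $O(n^2)$ and summing gives $o(1)$. □

### D. Proof of Theorem 3

Let $\nu=(1,-\frac12,-\frac12)$, and fix $\theta'=(p_{11},p_{01},d')\in\Theta$ of type $+\infty$. Let $P$ be near $P_\theta$, with stationary row vector $\pi$. Define
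$$P'=P+\frac{2(d'-d)}{\pi_++\pi_-}\,(0,\pi_-,-\pi_+)^{\mathsf T}\nu .$$
Then $P'$ is a stochastic matrix near $P_{\theta'}$. It has the same first row and the same stationary law as $P$.

*Step 1: A lower bound on regret under each matrix.* Let $(S,\mathcal G)$ be either $(P,\{1\})$ or $(P',\{1,+\})$. Consider the linear system
$$y(x)=\mathbb I\{x=1\}+\mathbb I\{x\in\mathcal G\}\big((Sy)(x)-\pi y\big),$$
and put $f(x,j)=(S^jy)(x)-\pi y$.

At the unperturbed matrices, $S-\mathbf 1\pi=\phi\nu$, where $\phi$ is the corresponding column vector and $\nu\phi=\lambda$. Since $\sum_{x\in\mathcal G}\nu_x\phi_x<1$, the system is nonsingular there and $\nu y>0$. Moreover, $f(x,j)=\lambda^{j-1}\phi_x\,\nu y$.

After a small perturbation, $S-\mathbf 1\pi$ has a simple eigenvalue $\lambda_S$ near $\lambda$, and its complementary spectral part has small norm. Hence $f(x,j)/\lambda_S^{j-1}$ stays close to its unperturbed value, uniformly in $j$. If $U$ is small enough, then:

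- $|f(x,j)|$ lies between $c\lambda_S^j$ and $C\lambda_S^j$, and $f(x,j)>0$ exactly when $x\in\mathcal G$;
- $|f(x,j+1)|\le\frac23|f(x,j)|$;
- $\lambda_S<\frac12$ and $\lambda_{P'}^2\le\lambda_P$.

Give arm $i$ the value $f_i=f(x,j)$ determined by its last state and age, or $0$ if it has never been sensed. The potential $\Phi=\sum_if_i^+$ is bounded independently of $N$. Since $y(x)=\mathbb I\{x=1\}+f(x,1)^+$, sensing arm $a$ in slot $s$ gives
$$\mathbb E[\text{reward}+\Phi_{s+1}-\Phi_s\mid\text{past},a]=\pi y-D_s,$$
where
$$f_a^-+\tfrac13\sum_{i\ne a}f_i^+\le D_s\le f_a^-+\sum_{i\ne a}f_i^+ .$$
The policy that stays on $\mathcal G$ and otherwise moves to an oldest arm has $D_s\le C2^{-N}$. For $t\le2^N$, every policy therefore satisfies $\mathbb E_S\sum_{s\le t}D_s\le r_S+C$.

Write $X$ and $X'$ for the sums $\sum_{s\le t}D_s$ defined by $P$ and $P'$. Then $V=\max\{r_P,r_{P'}\}+C$ bounds both $\mathbb E_PX$ and $\mathbb E_{P'}X'$.

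*Step 2: Change of measure.* Slots in group $(1,1)$, and first visits to arms, contribute nothing to $\mathrm{KL}(\mathbb P_P\|\mathbb P_{P'})$. A slot in any other group $(x,j)$ contributes at most $C\max(\lambda_P,\lambda_{P'})^{2j}\le C\lambda_P^j$.

For busy $x$, this is at most $CD_s$ computed under $P$. For $x=1$, charge it to the slot in which that arm was left, where $D_s\ge c$. Hence $\mathrm{KL}\le CV$.

After each observation $+$, staying adds at least $c$ to $X$, and leaving adds at least $c$ to $X'$. For large $t$, therefore, $\mathbb P_P(X+X'\ge c_1t)\ge3/4$ for some $c_1>0$. If $V\ge c_1t/8$, we are done. Otherwise, Markov's inequality shows that the event $\{X'\ge c_1t/2\}$ has probability at least $1/2$ under $P$ and at most $2V/(c_1t)$ under $P'$. Fact 2 gives
$$CV\ge\tfrac12\ln\frac{c_1t}{2V}-\ln2,$$
which implies $V\ge c\ln t-C$. □

## V. Numerical Results

This section evaluates (3); no simulation is involved. Take $d=0$, so that the channels are those of [1] and the extra bit is an independent coin toss. The learner does not know this. By symmetry, (3) has a solution with $\eta_+=\eta_-$, and
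$$F_\theta=2M\lambda\omega\,\max\Big\{\frac{\ell}{K(d_\infty)},\frac{\ell_0}{K(d_1)}\Big\},\qquad K(\xi)=\sum_b\mathrm{kl}(p_{01},p_{01}+b\xi).$$
For $p_{11}=0.7$ and $p_{01}=0.3$, we have $A\approx1.455$, $B\approx2.473$, $K(d_\infty)\approx0.2359$ and $K(d_1)\approx0.0361$.

**Table I: Leading term of the optimal regret (rounded constants)**

| Horizon | $F_\theta(N,t)$ | What determines the cost |
|---|---|---|
| $\ln t\le1.72N$ | $2.12\ln t$ | Verifying that busy arms should be left |
| $1.72N\le\ln t\le2.47N$ | $13.8(\ln t-1.455N)$ | Verifying the revisiting order |
| $\ln t\ge2.47N$ | $14.1N$ | Exploration done before optimal play identifies the type |

The first regime lasts for a time exponential in $N$. In the second, an exponentially small ordering loss has accumulated enough to matter, and the slope rises more than sixfold. In this example, the ordering constraint also sets the height of the plateau.

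## VI. Conclusion

We studied identical channels with one extra bit per busy slot, on the parameter set $\Theta$. On instances where busy channels should be left, the optimal regret of uniformly good policies is asymptotic to the linear program (3) and has order $\min\{N,\log t\}$. Logarithmic regret is thus unavoidable for a time exponential in $N$. For each sufficiently large fixed $N$, however, regret can be bounded independently of the horizon. A two-point logarithmic bound also holds on an open set of three-state matrices for $t\le2^N$.

The matching policy uses the horizon, and we have not determined whether the same constant is attainable without it. The exact regret for general transition matrices, where the myopic policy need not be optimal, also remains open.
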